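# The Sample Threshold of the Jeffreys Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations the Jeffreys prior needs before it can be used for prediction. For every Gaussian model whose precision matrix ranges over a linear space, we find the exact number. It is governed by a quantity $\kappa$ that measures how freely the kernels of singular precision matrices can move. With $n\le\kappa$ observations, the posterior is improper for every data set. With $n>\kappa$, the Kullback-Leibler risk is bounded over the whole parameter space. Increasing the sample size by a polylogarithmic factor makes the risk minimax up to an absolute constant. No group structure is assumed. As an application, the Jeffreys prior needs exactly $d$ observations on every connected graph with $d$ vertices. This includes trees, where right-invariant priors need two.

## 1 Introduction

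An improper prior yields a prediction only once its posterior can be normalized. Even then, the prediction could be arbitrarily poor for some parameters. Suppose we observe $n$ independent samples $X\in\mathbb R^{d\times n}$ from $p_K=\mathcal N(0,K^{-1})$ and predict $m$ further samples $Y$. The *predictive risk* of a procedure $q$ is
$$R_{n,m}(K,q)=\mathbb E_K\log\frac{p_K(Y)}{q(Y\mid X)} .$$

Bolik and Hofmann [1] give conditions under which a right-invariant prior minimizes the worst-case predictive risk of a model with a group structure. The Jeffreys prior is also available without a group, so they ask when its risk is bounded and how far it is from optimal. In both of their examples, the two priors become usable at the same sample size. This suggests a more basic question: **what determines the number of observations that the Jeffreys prior needs?**

We answer all three questions for *linear concentration models*. Such a model is given by a $D$-dimensional space $L$ of symmetric $d\times d$ matrices that contains a positive definite matrix. We write $L_+$ and $L_{++}$ for its positive semidefinite and positive definite elements, and the parameter is $K\in L_{++}$. The class contains the covariance models of both applications in [1] and all Gaussian graphical models. Unknown means are treated in Section 3.1.

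The Jeffreys prior $J$ is the Riemannian volume on $L_{++}$ of the metric $\operatorname{tr}(K^{-1}AK^{-1}A)$, $A\in L$. Its posterior predictive is
$$q_J(Y\mid X)=(2\pi)^{-md/2}\,\frac{M_{n+m}(X,Y)}{M_n(X)},\qquad M_n(X)=\int_{L_{++}}(\det K)^{n/2}e^{-\operatorname{tr}(X^TKX)/2}\,dJ(K).\tag{1}$$

### 1.1 Prior Work

The general optimality theory of the Jeffreys prior is asymptotic. Clarke and Barron [2] treat cumulative risk on compact parameter sets, and second-order predictive comparisons appear in [3, 4]. These results fix the model and let the sample size grow. They do not bound the risk uniformly near a singular boundary. Finite-sample results are available in group models [1, 5], most recently for Gamma models [6].

For star-shaped and other homogeneous graphs, integrals such as $M_n$ can be evaluated in closed form [7, 8]. We do not claim the propriety condition as new in those cases. We know of no earlier criterion for arbitrary graphs or linear concentration models, either for propriety or for bounded risk.

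The corresponding question for maximum likelihood is well studied [9, 10, 11]; see [12] for a survey. It asks whether the data lie in the kernel of a nonzero element of $L_+$. Our criterion involves the same kernels but gives very different thresholds.

Several of our tools are borrowed. The log-density of $J$ is the volumetric barrier of semidefinite programming [13], where the matrix $W$ of Proposition 2.5 also appears. The link between boundary curvature and volume growth is familiar from Hilbert geometry [14]. The extremal subspace in Proposition 2.4 is chosen as in a Harder–Narasimhan filtration.

### 1.2 A Benchmark

For a graph $G$, let $L_G$ consist of the symmetric matrices whose off-diagonal entries vanish at non-edges. The following standard calculation shows how few observations can suffice.

**Proposition 1.1.** *If $G$ is a tree and $n\ge2$, some predictive procedure for $L_G$ has finite constant risk.*

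*Proof.* It suffices to treat $m=1$ and take products. Root the tree and write $x_v=\beta_vx_{\mathrm{pa}(v)}+\sigma_vz_v$ with independent standard normal $z_v$. Give each regression its right-invariant prior $d\beta_v\,d\sigma_v/\sigma_v$.

The predictive factor at $v$ is a Student density with $n-1$ degrees of freedom and squared scale $\hat\sigma_v^2(1+h)$, where $h=y_{\mathrm{pa}(v)}^2/\sum_iX_{\mathrm{pa}(v),i}^2$. Given the parent's values, the prediction error is $\mathcal N(0,\sigma_v^2(1+h))$ and independent of $\hat\sigma_v$. The factor therefore contributes a finite constant plus $\frac12\mathbb E\log(1+h)$, and $nh\sim F_{1,n}$ for all parameters. The root has only a scale parameter and also contributes a finite constant. ∎

For a star, the model has a triangular group structure in the sense of [1], and this is its right-invariant prior. We will see that the Jeffreys prior needs $d$ observations in the same model.

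## 2 Main Result

### 2.1 Mathematical Background

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The latter defines the projection $P_L$ and the Lebesgue measure $dK$ on $L$. A subspace $E\subset\mathbb R^d$ is identified with its orthogonal projection $\Pi_E$, and $\Pi_E^\perp=I-\Pi_E$. Distances between subspaces are measured in operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The Jeffreys prior is unchanged by $K\mapsto tK$, and $q_J$ is equivariant under linear changes of coordinates. The risk at $K$ in $L$ therefore equals the risk at $I$ in the *whitened* model $L_K=K^{-1/2}LK^{-1/2}$. We call $K$ and $K'$ *$a$-comparable* if $K/a\preceq K'\preceq aK$.

**Lemma 2.1.** *For $K\in L_{++}$ and $a\ge2$, the elements of $L$ that are $a$-comparable to $K$ have $J$-measure between $(2d)^{-D}$ and $(2a^2\sqrt d)^D$.*

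*Proof.* Whiten so that $K=I$. On this set the density of $J$ is at most $a^D$ and the Frobenius norm is at most $a\sqrt d$. The set contains the Frobenius ball of radius $1/2$ around $I$, where the density is at least $2^{-D}$. This ball contains a cube of side $1/d$. ∎

We use the standard facts on dimension, choice and generic smoothness for semialgebraic sets [15], and the following results.

* **Components** [16]. A subset of $\mathbb R^N$ defined by polynomial equations of degree at most $3$ has at most $5^N$ connected components.
* **Small projections** [17]. If $z$ is standard normal in $\mathbb R^N$ and $\Pi$ is an orthogonal projection of rank $r$, then $\mathbb P(\|\Pi z\|^2\le x\frac rN\|z\|^2)\le(ex)^{r/2}$.
* **Gaussian matrices** ([18], Theorem 4.1.1, integrated). Let $\Xi$ be a centered $d_1\times d_2$ matrix with jointly Gaussian entries, and let $v=\max(\|\mathbb E\,\Xi\Xi^T\|,\|\mathbb E\,\Xi^T\Xi\|)$. Then $(\mathbb E\|\Xi\|^r)^{1/r}\le C\sqrt{rv}$ for $r\ge\max(2,\log(d_1+d_2))$.
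* **Maurey–Pisier inequality** [19]. Let $F$ be a polynomial map into a normed space, and let $X,X'$ be independent standard normal. For $r\ge1$, we have $\mathbb E\|F(X)-\mathbb EF(X)\|^r\le(\pi/2)^r\,\mathbb E\|F'(X)[X']\|^r$.

### 2.2 Kernel Slope

**Definition 2.2.** For $1\le k\le d$, let
$$Z_k(L)=\{\ker\Omega:\ \Omega\in L_+,\ \dim\ker\Omega=k\},$$
a semialgebraic subset of the Grassmannian. The *kernel slope* of $L$ is
$$\kappa(L)=\max_{k:\,Z_k(L)\ne\emptyset}\frac{\dim Z_k(L)}{k}.$$

The slope is unchanged by whitening. Since $\dim Z_k\le k(d-k)$, it lies between $0$ and $d-1$.

If $\dim Z_k=f>0$, semialgebraic choice and generic smoothness provide a *kernel family*. This is a smooth map $u\mapsto\Omega(u)\in L_+$ on a closed ball in $\mathbb R^f$ such that $u\mapsto\ker\Omega(u)$ is an embedding into $Z_k$.

For the rest of this subsection, assume $I\in L$. Let $E(B)$ be the eigenspace of the smallest eigenvalue of $B\in L$. Call $B$ *regular* if $\dim E(\cdot)$ is constant on a neighborhood of $B$ in $L$. This dimension is upper semicontinuous, so regular elements are dense. For a subspace $E$, put
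$$r_L(E)=\dim\{\Pi_E^\perp A\Pi_E:A\in L\}.$$
As a rank, $r_L(E)$ is lower semicontinuous in $(L,E)$.

**Lemma 2.3.** *Let $B$ be regular, $E=E(B)$ and $k=\dim E$. Then $r_L(E)\le\dim Z_k(L)$, and $\Pi_EA\Pi_E$ is a multiple of $\Pi_E$ for every $A\in L$.*

*Proof.* Near $B$, the smallest eigenvalue $\lambda$ and its eigenprojection $\Pi$ are smooth. Differentiating $(B-\lambda I)\Pi=0$ in the direction $A$ gives
$$\Pi A\Pi=\lambda'\Pi,\qquad \Pi^\perp A\Pi=-(B-\lambda I)\Pi'\Pi .$$
Hence the differential of $E(\cdot)$ has rank at least $r_L(E)$. This map takes values in $Z_k(L)$ because $B-\lambda I\in L_+$. ∎

A perturbation of $L$ can destroy a family of $k$-dimensional kernels. The key step is to show that a family of at least the same slope always takes its place.

**Proposition 2.4.** *For models containing $I$:*

1. *$\kappa(L)$ is the maximum of $r_L(E(B))/\dim E(B)$ over regular $B\in L$.*
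2. *The set $\mathcal C_n=\{L\ni I:\kappa(L)<n\}$ is compact.*

*Proof.* Let $L_i\to L$ be subspaces of equal dimension that contain $I$. We show that, for infinitely many $i$, there is a regular $B_i\in L_i$ with
$$r_{L_i}(E(B_i))\ge\kappa(L)\dim E(B_i).\tag{2}$$
By Lemma 2.3, this gives $\kappa(L)\le\kappa(L_i)$ for these $i$, so $\mathcal C_n$ is closed. Taking $L_i=L$ gives the first claim.

We may assume $\kappa(L)>0$. Take a kernel family with $f=\kappa(L)k$. Let $\Omega$ be its value at the center and $E=\ker\Omega$. The tangent space of the family of kernels is an $f$-dimensional space $T$ of linear maps $E\to E^\perp$.

Fix $\varphi\in T$ and move along the corresponding line in the family. Each $v\in E$ extends to a curve $v(s)$ with $\Omega(s)v(s)=0$ and $v'(0)=\varphi v$. Differentiating once and twice gives
$$\Omega'v=-\Omega\varphi v,\qquad v^T\Omega''v=2(\varphi v)^T\Omega(\varphi v).\tag{3}$$
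Both $\Omega'$ and $\Omega''$ belong to $L$.

For $T'\subset T$, let $N(T')\subset E$ be the common kernel of its elements. Choose a nonzero subspace $T'$ that maximizes
$$\kappa'=\frac{\dim T'}{k-\dim N(T')}.$$
Then $\kappa'\ge\kappa(L)$. Let $Q\in L$ be the sum of the matrices $\Omega''$ over a basis of $T'$. By (3), the compression of $Q$ to $E$ is nonzero and positive semidefinite, with kernel $N(T')$. Let $\mu>0$ be its largest eigenvalue and $F\subset E$ the corresponding eigenspace. Then $F\perp N(T')$.

For a subspace $H\subset F$, the space $T''=\{\varphi\in T':\varphi H=0\}$ annihilates $N(T')\oplus H$. Maximality gives
$$\dim T''\le\kappa'\,(k-\dim N(T')-\dim H).$$
The restrictions of $T'$ to $H$ therefore form a space of dimension at least $\kappa'\dim H$. The matrix $\Omega$ is invertible on $E^\perp\subset H^\perp$, so the first identity in (3) yields
$$r_L(H)\ge\kappa(L)\dim H\qquad\text{for every }H\subset F.\tag{4}$$

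Choose $\delta_i\downarrow0$ so slowly that there are regular $B_i\in L_i$ with $B_i=\Omega-\delta_iQ+o(\delta_i)$. Let $v_i\in E(B_i)$ be a unit vector. Comparing its Rayleigh quotient with that of a unit vector in $F$ gives
$$0\le v_i^T\Omega v_i\le\delta_i\,(v_i^TQv_i-\mu+o(1)).$$
Every limit of such vectors thus lies in $F$. Along a subsequence, $E(B_i)$ has constant dimension and converges to some $H\subset F$. Now (4) and lower semicontinuity of rank give (2). ∎

The slope also controls how quickly the Jeffreys density varies. Let $B_1,\dots,B_D$ be an orthonormal basis of $L$, and put $W=\sum_jB_j^2$. Note that $\operatorname{tr}W=D$.

**Proposition 2.5.** *If $B$ is standard normal in $L$, then*
$$\|W\|\le\mathbb E\|B\|^2\le C\min\{d,\ (\kappa(L)+1)\log(2d)\}.$$

*Proof.* The first inequality holds because $W=\mathbb EB^2$. The bound $Cd$ follows from Jensen's inequality, since $B$ is a conditional expectation of a standard normal symmetric matrix.

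Let $A\in L$ be regular, $E=E(A)$ and $k=\dim E$. By Lemma 2.3, right multiplication by $\Pi_E$ is a contraction on $L$ of rank at most $\kappa k+1$. Hence
$$\operatorname{tr}(\Pi_EW)=\sum_j\|B_j\Pi_E\|_F^2\le(\kappa+1)k.$$
Let $P$ be the spectral projection of $W$ onto the eigenvalues at most $16(\kappa+1)$. Then $\|(I-P)\Pi_E\|_F\le\sqrt k/4$. Using $A-PAP=(I-P)A+PA(I-P)$, we obtain
$$|\lambda_{\min}(A)|=\frac{|\operatorname{tr}(\Pi_EA)|}{k}\le\|PAP\|+\frac{\|A\|}2 .$$
By density this holds for all $A\in L$. Applying it also to $-A$ gives $\|A\|\le2\|PAP\|$ on $L$. Finally, $\mathbb E(PBP)^2\preceq PWP\preceq16(\kappa+1)I$, and the Gaussian matrix bound applies to $PBP$. ∎

### 2.3 Tail Estimates

The integral $M_n$ can diverge at nearly singular matrices or at large ones. The next two results rule out these possibilities in turn.

**Proposition 2.6.** *The integral $\Phi_n(L)=\int_{K\preceq I}(\det K)^{n/2}\,dJ(K)$ is bounded on $\mathcal C_n$.*

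*Proof.* See Appendix B. ∎

**Proposition 2.7.** *Let $L\in\mathcal C_n$, let $X\in\mathbb R^{d\times n}$ be standard normal, and put*
$$g(X)=\min\{\operatorname{tr}(X^T\Omega X):\Omega\in L_+,\ \|\Omega\|=1\},\qquad \xi=\log\frac{\|X\|_F^2}{g(X)}\ge0 .$$
*Then $(\mathbb E\,\xi^2)^{1/2}\le Cnd^3$.*

*Proof.* For a minimizing $\Omega$, the space $E=\ker(I-\Omega)$ belongs to some $Z_k$, and $\Omega\succeq\Pi_E$. Thus $g(X)\le s^2\|X\|_F^2$ implies $\|\Pi_EX\|_F\le s\|X\|_F$.

Let $s\le1$. Since $\dim Z_k\le nk-1$, Appendix A covers $Z_k$ by $(2d)^{Cd^2}s^{1-nk}$ balls of radius $s$. One of the centers $E'$ then satisfies $\|\Pi_{E'}X\|_F\le2s\|X\|_F$. For a fixed center, this has probability at most $(4eds^2)^{nk/2}$. Summing over centers and over $k$ gives
$$\mathbb P\big(\xi\ge2\log(1/s)\big)\le e^{Cnd^3}s,$$
and the claim follows by integration. ∎

### 2.4 Statement of the Theorem

**Theorem 2.8.** *Let $L$ be a linear concentration model on $\mathbb R^d$ with $D$ parameters and kernel slope $\kappa$. Let $n,m\ge1$.*

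1. *If $n\le\kappa$, the Jeffreys posterior is improper for every data set.*
2. *If $n>\kappa$, it is almost surely proper, and $\sup_KR_{n,m}(K,q_J)$ is at most a finite constant depending only on $d,n,m$.*
3. *There is an absolute constant $C_0$ such that, if $n\ge C_0\min\{d,(\kappa+1)\log^3(2d)\}$, then*
$$cD\log\Big(1+\frac mn\Big)\le\inf_q\sup_KR_{n,m}(K,q)\le\sup_KR_{n,m}(K,q_J)\le CD\log\Big(1+\frac mn\Big).$$

In particular, a proper posterior for a single data set already implies bounded risk over the entire parameter space.

*Proof of statement 1.* Take a kernel family with $f\ge nk$. After scaling, all nonzero eigenvalues in the family lie in some interval $[\gamma,1]$ with $\gamma>0$. For small $\varepsilon$, the family contains at least $c_1\varepsilon^{-f}$ kernels $E$ whose pairwise distances exceed $2\varepsilon/\sqrt\gamma$. Here $c_1$, like $c_2$ and $c_3$ below, does not depend on $\varepsilon$. Let $\Omega_E$ be the corresponding matrices, and put $K_E=\Omega_E+\varepsilon^2I$, having first whitened so that $I\in L$.

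The sets of matrices $2$-comparable to the different $K_E$ are disjoint. Otherwise $K_{E'}\preceq4K_E$ for some $E\ne E'$, and testing on unit vectors of $E$ gives
$$\|\Pi_E-\Pi_{E'}\|=\|\Pi_{E'}^\perp\Pi_E\|\le2\varepsilon/\sqrt\gamma .$$
Each set has $J$-measure at least $(2d)^{-D}$. For fixed $X$, the integrand in (1) is at least $c_2\varepsilon^{nk}$ on it. The region $\{\lambda_{\min}(K)\le2\varepsilon^2\}$ therefore contributes at least $c_3\varepsilon^{nk-f}\ge c_3$ to $M_n(X)$. These regions decrease to the empty set, so $M_n(X)=\infty$.

*Proof of statement 2.* Whiten so that the true parameter is $I$. Then $L\in\mathcal C_n$. By scale invariance, $(\det K)^{n/2}dJ$ gives mass $\Phi_n(L)\,t^{nd/2}$ to $\{\|K\|\le t\}$. Since $\operatorname{tr}(X^TKX)\ge g(X)\|K\|$,
$$M_n(X)\le\Phi_n(L)\,\Gamma\Big(\frac{nd}2+1\Big)\Big(\frac{2e^{\xi}}{\|X\|_F^2}\Big)^{nd/2}.\tag{5}$$
This is almost surely finite. Integrating only over matrices $2$-comparable to $I$ gives
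$$M_{n+m}(X,Y)\ge(2d)^{-D}\,2^{-d(n+m)/2}\,e^{-\|X\|_F^2-\|Y\|_F^2}.\tag{6}$$
The loss given $X$ is
$$\rho(X)=-\frac{md}2+\log M_n(X)-\mathbb E_Y\log M_{n+m}(X,Y)\ \ge0.\tag{7}$$
By (5), (6) and Propositions 2.6 and 2.7, its expectation is bounded uniformly on $\mathcal C_n$.

*Proof of statement 3.* The lower bound is proved in Appendix D. For the upper bound, the chain rule gives $R_{n,m}=\sum_{i=n}^{n+m-1}R_{i,1}$ for $q_J$. It therefore suffices to show $R_{n,1}(I,q_J)\le CD/n$ in a whitened model.

Let $w$ be the supremum of $\|W\|$ over all whitenings of $L$. By Proposition 2.5, we may choose $C_0$ so that $n\ge40w$ and $n>\kappa$.

We first bound the prior. Write $dJ=e^{V(K)}dK$, so that $V(K)=\frac12\log\det\big[\operatorname{tr}(K^{-1}B_iK^{-1}B_j)\big]_{ij}$. Then $V(I)=0$, and the derivative at $I$ in direction $A$ is $-\operatorname{tr}(WA)$. Let $K$ have eigenvalues $\lambda_i$, put $K_t=I+t(K-I)$, and let $W(t)$ belong to the whitening at $K_t$. In an eigenbasis of $K$,
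$$V(K)=-\int_0^1\sum_iW_{ii}(t)\,\frac{\lambda_i-1}{1+t(\lambda_i-1)}\,dt.\tag{8}$$
The terms with $|\lambda_i-1|\le\frac12$ contribute at most $\operatorname{tr}W(t)=D$ in absolute value. Each other term contributes at most $w|\log\lambda_i|\le5w(\lambda_i-1-\log\lambda_i)$. With $\ell(K)=\operatorname{tr}K-d-\log\det K$, we obtain
$$|V(K)|\le D+n\ell(K)/8.\tag{9}$$

Next we bound the likelihood. Put $\Delta=P_L(XX^T/n-I)$. The posterior density is proportional to
$$\exp\Big(-\frac n2\big[\ell(K)+\langle\Delta,K-I\rangle\big]+V(K)\Big).\tag{10}$$
For $|a|\le\frac12$ and $\lambda>0$, we have $a(\lambda-1)\le\lambda-1-\log\lambda+a^2$. On the event $\|\Delta\|\le\frac18$, apply this with $a=\pm4\Delta_{ii}$ in an eigenbasis of $K$. This gives
$$|\langle\Delta,K-I\rangle|\le\ell(K)/4+4\|\Delta\|_F^2 .$$
Together with (9), it places (10) between $e^{-\eta-n\ell}$ and $e^{\eta-n\ell/4}$, where $\eta=D+2n\|\Delta\|_F^2$. Convexity gives $\ell(I+(K-I)/8)\le\ell(K)/8$, so a change of variables yields
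$$\mathbb E\big[e^{n\ell/8}\mid X\big]\le e^{2\eta}\,\frac{\int e^{-n\ell/8}\,dK}{\int e^{-n\ell}\,dK}\le e^{2\eta}8^D .$$
Since $D_{KL}(p_I\|p_K)=\ell(K)/2$, two applications of Jensen's inequality give
$$\rho(X)\le\tfrac12\mathbb E[\ell\mid X]\le\tfrac4n(2\eta+D\log8).$$
We have $\mathbb E\|\Delta\|_F^2=2D/n$, so this event contributes at most $CD/n$ to the risk.

It remains to treat $\|\Delta\|>\frac18$. For $K\preceq I$, (8) gives $V(K)\le-w\log\det K$. Hence $\Phi_n(L)\le(2\sqrt d)^D$. Now (5)–(7) and Proposition 2.7 give $(\mathbb E\rho^2)^{1/2}\le(2nd)^C$. By Appendix C and the Cauchy–Schwarz inequality, this event contributes at most $1/n$ when $C_0$ is large enough. ∎

Statements 1 and 2 are exact. We have not optimized the constants in statement 3, and we do not know whether its logarithmic factor is needed.

## 3 Application to Gaussian Graphical Models

**Corollary 3.1.** *Let $s$ be the number of vertices in the largest connected component of $G$. The Jeffreys posterior for $L_G$ is improper for every data set if $n<s$. Its predictive risk is bounded if $n\ge s$, and is minimax up to an absolute constant if $n\ge C_0s$.*

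*Proof.* A kernel in $Z_k$ is a direct sum of subspaces of dimensions $k_i$, one for each component of size $s_i$. Therefore $\dim Z_k\le\max\sum_ik_i(s_i-k_i)\le k(s-1)$.

Conversely, let $\Lambda$ be the Laplacian of a largest component, and let $v\in\mathbb R^s$ have nonzero entries. The matrix $\operatorname{diag}(v)^{-1}\Lambda\operatorname{diag}(v)^{-1}$ is positive semidefinite, is supported on that component, and has kernel $\mathbb Rv$. Extending it by the identity shows $\dim Z_1\ge s-1$. Hence $\kappa(L_G)=s-1$.

For the last claim, apply statement 3 to each component. The Jeffreys predictive factorizes, so its risks add. The Bayes risks of Appendix D also add under the product prior. ∎

Deleting edges therefore never lowers the threshold as long as the graph stays connected. The following table compares the thresholds with those for the almost sure existence of the maximum likelihood estimate [10].

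| Graph on $d$ vertices | Parameters | Maximum likelihood | Jeffreys prior |
|---|---|---|---|
| Complete | $d(d+1)/2$ | $d$ | $d$ |
| Square grid | $3d-2\sqrt d$ | $3$ | $d$ |
| Tree | $2d-1$ | $2$ | $d$ |

By Proposition 1.1, a tree has finite minimax risk throughout $2\le n<d$, where $q_J$ does not exist. Stars show that this gap also occurs among group models.

### 3.1 Unknown Mean

Now let the mean $\mu\in\mathbb R^d$ be unknown, with $L$ arbitrary. The independence-Jeffreys prior is $d\mu\,dJ$, and the joint Jeffreys prior is $(\det K)^{1/2}d\mu\,dJ$.

**Corollary 3.2.** *Both priors have bounded predictive risk if $n>\kappa(L)+1$. The first has an improper posterior whenever $n\le\kappa(L)+1$, and the second whenever $n\le\kappa(L)$.*

*Proof.* Integrating out $\mu$ replaces $X$ in (1) by $n-1$ independent centered samples. The exponent of $\det K$ becomes $(n-1)/2$ for the first prior and $n/2$ for the second. The proof of statement 1 depends only on this exponent, and exponent zero gives an infinite integral by scale invariance. The proof of statement 2 applies with Proposition 2.6 for the relevant exponent and Proposition 2.7 for $n-1$ samples. ∎

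For the unrestricted normal model, this recovers the condition $n>d$ of [1]. For the joint Jeffreys prior in general, it leaves one sample size undecided.

## 4 Application to Gaussian Processes on Grids

A Gaussian process with fixed lengthscale, as in [1], has a one-dimensional space of precision matrices. Theorem 2.8 also covers larger families. Here one observation is a realization of the centered process at all $d$ locations.

**Corollary 4.1.** *If the matrices in $L$ commute, then $q_J$ has bounded risk for every $n\ge1$. This includes stationary processes on a periodic grid whose inverse spectral density ranges over a linear space.*

*Proof.* In a common eigenbasis, all kernels are coordinate subspaces. There are finitely many of these, so $\kappa=0$. ∎

**Corollary 4.2.** *On an $a\times b$ grid, let $L$ consist of all Kronecker sums $A\otimes I_b+I_a\otimes B$ of symmetric matrices. Then $q_J$ exists and has bounded risk exactly when $n\ge a+b-1$. It is minimax up to an absolute constant when $n\ge C_0(a+b)\log^3(2ab)$.*

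*Proof.* The smallest eigenvalue is simple on a dense subset of $L$, hence at every regular element. Proposition 2.4 and Lemma 2.3 then give $\kappa=\dim Z_1$. A one-dimensional kernel is spanned by a product $u\otimes v$ of unit vectors. Every such product spans the kernel of $(I-uu^T)\otimes I+I\otimes(I-vv^T)$. Thus $\kappa=a+b-2$. ∎

For large $a=b$, this sample size is far below both the dimension and the number of parameters, which are of order $a^2$.

## A Covering the Kernel Sets

**Lemma A.1.** *For $0<s\le1$, the set $Z_k(L)$ is covered by at most $(2d)^{Cd^2}s^{-\dim Z_k}$ open balls of radius $s$ centered in $Z_k(L)$.*

*Proof.* We follow the usual slicing argument [20] and keep track of the constants. Let $f=\dim Z_k$. The set $Z_k\subset[-1,1]^{d\times d}$ is the projection onto $\Pi$ of
$$\{(\Pi,\Omega,R):\ \Omega\in L,\ \Pi=\Pi^T=\Pi^2,\ \operatorname{tr}\Pi=k,\ \Omega\Pi=0,\ R^T(\Omega+\Pi)R=I\}.$$
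Any slice of $Z_k$ obtained by fixing some entries therefore has at most $5^{3d^2}$ components.

Take a cubical grid of side $s/(2d)$. After a generic shift, $Z_k$ misses every grid flat on which more than $f$ entries are fixed. At most $2^{d^2}(5d/s)^f$ of the other flats meet $Z_k$, counting the whole space.

If a closed cube meets $Z_k$, choose a face of smallest dimension that meets it, possibly the cube itself. Then $Z_k$ misses the relative boundary of this face, so the face contains a whole component of the corresponding slice. Each component is assigned to at most $2^{d^2}$ cubes in this way. This bounds the number of cubes meeting $Z_k$, and each has diameter less than $s$. ∎

## B Prior Mass Near the Boundary

We prove Proposition 2.6. Let $A_d=(2d)^{Cd^2}$ be the constant of Lemma A.1. We first extend that lemma to approximate kernels.

**Lemma B.1.** *For each $s\in(0,\frac12]$ there is $\delta\in(0,s^2]$ with the following property, for all $L\in\mathcal C_n$ and $1\le k\le d$. Consider the matrices in $L$ with $k$ eigenvalues in $[0,\delta]$ and all others in $[\frac14,2]$. Their spectral subspaces for the $k$ smallest eigenvalues can be covered by $A_ds^{1-nk}$ open balls of radius $s$.*

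*Proof.* Otherwise the claim fails for a fixed $k$ along sequences $\delta_i\to0$ and $L_i\to L$. By Proposition 2.4, $L\in\mathcal C_n$. Cover $Z_k(L)$ by $A_ds^{1-nk}$ open balls. For each $i$, some matrix of the stated form in $L_i$ has its spectral subspace outside these balls. A subsequence converges to an element of $L_+$ whose kernel has dimension $k$ and lies outside the balls. This is a contradiction. ∎

*Proof of Proposition 2.6.* Let $\mathcal U\subset L_{++}$ be a maximal set in which no two distinct elements are $2$-comparable. Every element of $L_{++}$ is then $2$-comparable to a point of $\mathcal U$. The number of points of $\mathcal U$ that are $a$-comparable to any given positive definite matrix is bounded in terms of $a$ and $d$. Indeed, after whitening these points are bounded and $1/(2a)$-separated.

Fix $s\le\frac12$, to be chosen below. Take $\delta$ from Lemma B.1 and an integer $b\ge1$ with $2s^{2b}\le\delta$.

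Let $K\in L_{++}$ satisfy $K\preceq I$ and have eigenvalues $\lambda_i$. Its *type* is $(t_1,\dots,t_d)$, where the integers $t_i\ge0$ are defined by $s^{2t_i}\le\lambda_i<s^{2t_i-2}$. Put $t=\max_it_i$ and $k_j=\#\{i:t_i>j\}$. Then $k_j\ge1$ for $j<t$, and
$$(\det K)^{n/2}\le s^{-nd}\prod_{j=0}^{t-1}s^{nk_j}.\tag{11}$$
For $0\le j\le t$, let $K_j=K+s^{2j}I$, and choose $U_j\in\mathcal U$ that is $2$-comparable to $K_j$. Then $U_0$ is $4$-comparable to $I$, and $U_t$ is $4$-comparable to $K$. We count the possible sequences $(U_j)$ for a fixed type.

Call the step from $j$ to $j+1$ *exceptional* if some $t_i$ lies in $(j,j+b]$. There are at most $db$ such steps. At any step, $U_{j+1}$ is $4s^{-2}$-comparable to $U_j$. The exceptional steps together thus contribute a factor depending only on $d,s,b$.

Consider any other step. The eigenvalues of $K$ relative to $K_j$ are $\lambda_i/(\lambda_i+s^{2j})$. Of these, $k_j$ are at most $s^{2b}$ and the rest lie in $[\frac12,1]$. Hence $A=U_j^{-1/2}KU_j^{-1/2}$ has the form required by Lemma B.1 in the model $L_{U_j}\in\mathcal C_n$. Let $E$ be its spectral subspace for the $k_j$ smallest eigenvalues. We have
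$$\tfrac14\Pi_E^\perp\preceq A\preceq2\Pi_E^\perp+s^2I,\qquad K_{j+1}=(1-s^2)K+s^2K_j .$$
It follows that $U_j^{-1/2}K_{j+1}U_j^{-1/2}$ is $6$-comparable to $\Pi_E^\perp+s^2I$. Moving $E$ by at most $s$ changes the latter to a $3$-comparable matrix.

Given $U_j$, the point $U_{j+1}$ is therefore $36$-comparable to one of at most $A_ds^{1-nk_j}$ matrices. This leaves at most $A_d's^{1-nk_j}$ choices, where $A_d'\ge1$ depends only on $d$ and not on $s$.

Multiply these counts and apply Lemma 2.1 and (11). A given type contributes at most $(A_d's)^t$ to $\Phi_n(L)$, times a constant depending only on $d,n,s,b$. At most $(t+1)^d$ types have maximum $t$. With $s=1/(2A_d')$, the sum over all types converges to a bound that does not depend on $L$. ∎

## C Concentration of the Projected Sample Covariance

**Lemma C.1.** *For every fixed $a\ge3$, if $C_0$ in Theorem 2.8 is large enough, then $\mathbb P(\|\Delta\|>\frac18)\le(2nd)^{-a}$.*

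*Proof.* Suppose first that $n\ge C_0d$. For a unit vector $u$,
$$u^T\Delta u=\langle XX^T/n-I,\ P_L(uu^T)\rangle,\qquad\|P_L(uu^T)\|_F\le1 .$$
By Bernstein's inequality, $|u^T\Delta u|>\frac1{16}$ has probability at most $2e^{-cn}$. A $\frac14$-net of the sphere gives $\mathbb P(\|\Delta\|>\frac18)\le2\cdot9^de^{-cn}$, which suffices.

Otherwise $C_0(\kappa+1)\log^3(2d)\le n<C_0d$. The derivative of $\Delta$ at $X$ in an independent standard normal direction $X'$ is $\frac2n\sum_j\langle B_jX,X'\rangle B_j$. Given $X$, this is a centered Gaussian matrix with second moment $4n^{-2}\,\Xi^T\Xi$, where
$$\Xi=\sum_j\operatorname{vec}(B_jX)\otimes B_j .$$
The $nd^2\times d$ matrix $\Xi$ is itself Gaussian, with
$$\mathbb E\,\Xi^T\Xi=nW,\qquad\mathbb E\,\Xi\Xi^T=I_n\otimes\Big(\sum_jB_j\otimes B_j\Big)^2 .$$
The Cauchy–Schwarz inequality gives $\|\sum_jB_j\otimes B_j\|\le\|W\|\le w\le n$. Both matrices above thus have norm at most $nw$.

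Take $r=a\log(2nd)$. The Maurey–Pisier inequality and two applications of the Gaussian matrix bound give
$$(\mathbb E\|\Delta\|^r)^{1/r}\le\frac{C\sqrt r}{n}(\mathbb E\|\Xi\|^r)^{1/r}\le Cr\sqrt{w/n}.$$
We have $w\le C(\kappa+1)\log(2d)$ and $r\le a(2\log(2d)+\log C_0)$. For large $C_0$, the right side is therefore at most $1/(8e)$. Markov's inequality gives the bound $e^{-r}$. ∎

## D Minimax Lower Bound

Whiten so that $I\in L$, and let $B$ be standard normal in $L$. As a prior, take the law of $K=I+B/\sqrt n$ conditioned on $\|K-I\|\le\frac12$. By Proposition 2.5, the conditioning event has probability at least $\frac12$ when $C_0$ is large.

Let $I_N$ be the mutual information between $K$ and $N$ samples. The Bayes predictive risk is $I_{n+m}-I_n$, and it is a lower bound for the minimax risk. First,
$$I_n\le n\,\mathbb E\,D_{KL}(p_K\|p_I)\le Cn\,\mathbb E\|K-I\|_F^2\le CD .$$

Next, let $S$ be the second-moment matrix of $N$ samples. On the support of the prior, $\mathbb E_K\|P_L(S-K^{-1})\|_F^2\le8D/N$ and
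$$\langle K-K',\ K'^{-1}-K^{-1}\rangle\ge\tfrac49\|K-K'\|_F^2 .$$
Minimizing $\|P_L(S-K'^{-1})\|_F$ over $K'$ in the support therefore gives an estimator with mean squared error at most $CD/N$. By the Gaussian maximum entropy bound, the conditional differential entropy of $K$ is at most $\frac D2\log(C/N)$. The prior density is at most $2(n/2\pi)^{D/2}$, so the prior entropy is at least $\frac D2\log(2\pi/n)-\log2$. Consequently,
$$I_{n+m}-I_n\ge\frac D2\log\Big(1+\frac mn\Big)-CD .$$

There is thus an absolute integer $a$ such that the right side is at least $\frac D4\log(1+m/n)$ whenever $m\ge an$. For conditionally i.i.d. samples, the increments of $I_N$ are nonincreasing. For $m<an$, this gives
$$I_{n+m}-I_n\ge\frac{m}{an}\cdot\frac D4\log(1+a)\ge cD\log\Big(1+\frac mn\Big).$$
This proves the lower bound in Theorem 2.8. ∎
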